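\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ren}{\mathcal R}
\newcommand{\E}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\CR}{C_{\mathrm R}}

\title{A Sharp R\'enyi Threshold for Log-Sobolev Inequalities\\ along Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'enyi tracking bounds for Langevin dynamics assume that every target satisfies a log-Sobolev inequality (LSI) and that nearby targets are close in R\'enyi divergence. We determine when an LSI for one target is enough. Let $\pi$ satisfy an LSI with constant $C$, and let $\nu\propto e^{-W}$ with $\nabla^2W\succeq-LI$. Bounds on $\Ren_\alpha(\nu\|\pi)$ and $\Ren_\beta(\pi\|\nu)$ guarantee an LSI for $\nu$ if and only if
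\[
LC\Big(\frac1{\alpha-1}+\frac1\beta\Big)<1.
\]
The resulting constant is dimension-free, and we compute its exact worst-case value as the divergences tend to zero. For sampling with successive Moreau envelopes, this removes the uniform LSI hypothesis of Xin, Zhan and Zhang on an explicit window of smoothing parameters. An example with a Gaussian final target shows that the window has the right order. A constant factor beyond it, Langevin dynamics started at equilibrium can reach infinite R\'enyi divergence from its target, however slowly the target moves.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\pi\propto e^{-V}$ be a distribution on $\R^d$ from which we wish to sample. Annealing and smoothing schemes approach it through a family $\pi_\lambda\propto e^{-V_\lambda}$, $0\le\lambda\le\lambda_{\max}$, with $\pi_0=\pi$. They run the Langevin diffusion
\begin{equation}\label{eq:diffusion}
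dX_t=-\nabla V_{\lambda(t)}(X_t)\,dt+\sqrt2\,dB_t
\end{equation}
or its discretization, Langevin Monte Carlo (LMC),
\begin{equation}\label{eq:lmc}
X_k=X_{k-1}-h_k\nabla V_{\lambda_k}(X_{k-1})+\sqrt{2h_k}\,\xi_k,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors.

Xin, Zhan and Zhang \cite{XZZ} proved that these processes track their targets in R\'enyi divergence. In their main application, $V_\lambda=f+g_\lambda$, where $f$ has a Lipschitz gradient but need not be convex, and $g_\lambda$ is the Moreau envelope of a convex function $g$. Besides smoothness, their complexity theorem has two hypotheses. The first is a log-Sobolev inequality (LSI) for every $\pi_\lambda$, with a common constant. The second is R\'enyi stability:
\begin{equation}\label{eq:stability}
\Ren_\alpha(\pi_\lambda\|\pi_\theta)\le\alpha\,\CR(\lambda-\theta)^2
\qquad\text{whenever }\alpha\ge2\text{ and }\alpha|\lambda-\theta|\le\tau .
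\end{equation}

The first hypothesis concerns a continuum of auxiliary measures. It is suggested in \cite{XZZ} that these measures should often have comparable LSI constants, and the hypothesis is verified there when $f$ is a bounded perturbation of a strongly convex function. We ask how far it can be replaced by an LSI for $\pi$ alone.

Three features of the setting matter. Condition \eqref{eq:stability} controls the divergence in both directions. It reaches high orders when the targets are close. Finally, the lower Hessian bound of $V_\lambda$ does not depend on $\lambda$. We show that these features together transfer the LSI, and we construct examples that locate exactly where the transfer stops.

\paragraph{Contributions.} Let $\pi$ satisfy an LSI with constant $C$, let $\nu\propto e^{-W}$ with $\nabla^2W\succeq-LI$, and put $\kappa=LC$.
\begin{itemize}[leftmargin=*]
\item Theorems~\ref{thm:transfer} and~\ref{thm:example} show that bounds on $\Ren_\alpha(\nu\|\pi)$ and $\Ren_\beta(\pi\|\nu)$ guarantee an LSI for $\nu$ exactly when $\kappa(\frac1{\alpha-1}+\frac1\beta)<1$. They also give the exact worst-case LSI constant in the limit of small divergences. The upper bounds do not depend on the dimension, and the matching examples are one-dimensional.

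\item Theorem~\ref{thm:transfer} includes a Holley--Stroock principle of finite order. With $\alpha=9(1+\kappa)$ and a universal constant $c_0$,
\[
\CL(\nu)\le c_0\,C\exp\big(4\Ren_\alpha(\nu\|\pi)+4\Ren_\alpha(\pi\|\nu)\big).
\]

\item Corollary~\ref{cor:algorithm} obtains the leading complexity term of \cite{XZZ} from an LSI for the final target only, by restricting $\lambda$ to an explicit window. Theorem~\ref{thm:moreau} and Remark~\ref{rem:one-ramp} show that both restrictions defining this window are needed. In Theorem~\ref{thm:moreau}, tracking fails outside the window at every speed.
\end{itemize}

\paragraph{Related work.}
Successive Moreau envelopes were proposed for sampling in \cite{DAZ}. The tracking analyses \cite{HZ,XZZ} work with an LSI along the whole path. Recent improvements for a fixed Moreau parameter, such as \cite{XZ}, take $f$ strongly convex, in which case a uniform LSI is automatic. For geometric tempering, Chehab et al.\ \cite{CKSV} showed that intermediate targets can have much worse functional inequalities than the endpoints.

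The perturbation principle of Holley and Stroock \cite{HS} can be written as
\[
\CL(\nu)\le C\exp\big(\Ren_\infty(\nu\|\pi)+\Ren_\infty(\pi\|\nu)\big).
\]
It needs no curvature bound, but it needs bounded density ratios. The general criteria of \cite{AS,CG} allow unbounded ratios at the price of integrability conditions on derivatives of $\log(d\nu/d\pi)$.

The closest earlier result is due to Barthe and Milman \cite[Theorem~1.1]{BM}, building on \cite{Mil}. They obtain a dimension-free LSI from a bound on $\Ren_\alpha(\nu\|\pi)$ alone, provided that $\kappa<(\alpha-1)/(4\alpha)$. Their result is therefore confined to nearly log-concave measures. Our examples show that some smallness condition on $\kappa$ is unavoidable with a one-sided bound. Adding the reverse divergence allows every $\kappa$. To our knowledge, neither this fact nor the exact threshold was known.

Several ingredients of the proof come from earlier work. Absorbing the curvature term of the HWI inequality goes back to Otto and Villani \cite{OV}. Barthe and Kolesnikov \cite{BK} use such transport arguments to obtain defective LSIs. Gozlan, Roberto and Samson \cite{GRS} use inf-convolutions to prove stability under bounded perturbations, and we rely on the hypercontractivity theorem of Bobkov, Gentil and Ledoux \cite{BGL01}. A sharp curvature threshold is also known for Wang's Gaussian integrability criterion \cite{Wang,CW}. Our examples use the link between the LSI and the Polyak--\L ojasiewicz ratio at low temperature, studied in \cite{CS}.

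\section{Preliminaries}

Throughout, $c$ denotes a universal constant whose value may change. Test functions are bounded and Lipschitz. A function $W:\R^d\to\R$ is \emph{$L$-semiconvex} if $W+\frac L2\|\cdot\|^2$ is convex.

\paragraph{R\'enyi divergence.}
For $\alpha>1$, let $\Ren_\alpha(\nu\|\pi)=\frac1{\alpha-1}\log\int(d\nu/d\pi)^\alpha d\pi$, with value $\infty$ unless $\nu\ll\pi$. This quantity is nondecreasing in $\alpha$ and dominates $\KL(\nu\|\pi)$. For every probability measure $\mu$ and Borel set $E$,
\begin{align}
\KL(\mu\|\pi)&\le\frac{\alpha}{\alpha-1}\KL(\mu\|\nu)+\Ren_\alpha(\nu\|\pi),\label{eq:change-kl}\\
\pi(E)&\ge e^{-\Ren_\alpha(\nu\|\pi)}\,\nu(E)^{\alpha/(\alpha-1)}.\label{eq:change-set}
\end{align}
The first bound is the Donsker--Varadhan inequality under $\nu$, applied to $(\alpha-1)\log(d\nu/d\pi)$. The second is H\"older's inequality.

\paragraph{Log-Sobolev inequality.}
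For an absolutely continuous probability measure $\nu$, write $\E_\nu(u)=\int\|\nabla u\|^2d\nu$ and $\Ent_\nu(u^2)=\int u^2\log(u^2/\int u^2d\nu)\,d\nu$. We say that $\nu$ satisfies $\mathrm{LS}(A,D)$ if
\[
\Ent_\nu(u^2)\le2A\,\E_\nu(u)+D\int u^2d\nu\qquad\text{for all }u.
\]
The number $D$ is the \emph{defect}. An LSI with constant $A$ means $\mathrm{LS}(A,0)$, and $\CL(\nu)$ is the least such $A$. It dominates the Poincar\'e constant $C_{\mathrm P}(\nu)=\sup_u\operatorname{Var}_\nu(u)/\E_\nu(u)$.

We use three standard facts about $\nu\propto e^{-W}$ when $W$ is smooth and $L$-semiconvex.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{HWI inequality} (\cite{OV}; \cite[Corollary~20.13]{Vil}). If the probability measures $\nu$, $\mu=u^2\nu$ and $\mu'$ have finite second moments, then
\[
\KL(\mu\|\nu)\le\KL(\mu'\|\nu)+2\,\mathsf W_2(\mu,\mu')\sqrt{\E_\nu(u)}+\tfrac L2\mathsf W_2^2(\mu,\mu'),
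\]
where $\mathsf W_2$ is the quadratic Wasserstein distance.

\item \emph{Semigroup bounds} \cite[Chapters~3--5]{BGL14}. The semigroup $P_t$ generated by $\Delta-\nabla W\cdot\nabla$ satisfies
\[
\|\nabla P_tu\|\le e^{Lt}P_t\|\nabla u\|,\qquad \|u-P_tu\|_{L^2(\nu)}^2\le t\,\E_\nu(u).
\]
Under $\mathrm{LS}(A,D)$, Gross's theorem gives $\|P_t\|_{L^2(\nu)\to L^p(\nu)}\le e^{D(1/2-1/p)}$ for $p\ge2$ and $t\ge\frac A2\log(p-1)$.

\item \emph{Capacity criterion} (\cite{BR}; \cite[Section~8.3]{BGL14}). Call $u$ \emph{$\nu$-admissible} if $0\le u\le1$ and $\nu(u>0)\le\frac12$. Let $\Theta(p)=p\log(1+\frac1{2p})$, with $\Theta(0)=0$. If $\Theta(\nu(u=1))\le B\,\E_\nu(u)$ for all $\nu$-admissible $u$, then $\CL(\nu)\le cB$.
\end{enumerate}

\paragraph{Moreau envelope.}
For a function $g$ and $\lambda>0$, put $g_\lambda(x)=\inf_y\{g(y)+\|x-y\|^2/(2\lambda)\}$, and set $g_0=g$. If $g$ is convex, then so is $g_\lambda$, and $\partial_\lambda g_\lambda=-\frac12\|\nabla g_\lambda\|^2$. If $g$ is also differentiable, the minimizer $y$ is a $1$-Lipschitz function of $x$, and
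\begin{equation}\label{eq:prox}
y=x-\lambda\nabla g(y),\qquad\nabla g_\lambda(x)=\nabla g(y).
\end{equation}

An LSI controls the Moreau envelope of relative entropy in Wasserstein space. The following lemma is a dual form of \cite[Theorem~2.1]{BGL01}. It is derived in Appendix~\ref{app:envelope}.

\begin{lemma}\label{lem:envelope}
Let $\pi$ be absolutely continuous with $\CL(\pi)\le1$. For every probability measure $\mu$ and every $t>0$,
\[
\inf_{\mu'}\Big\{\KL(\mu'\|\pi)+\frac{\mathsf W_2^2(\mu,\mu')}{2t}\Big\}\le\frac{\KL(\mu\|\pi)}{1+t}.
\]
\end{lemma}

\section{Main Results}

This section treats a single pair of targets. Paths of targets are considered in Section~\ref{sec:moreau}. For $\alpha,\beta\in(1,\infty)$ and $\kappa\ge0$, define
\[
a=\frac{\alpha-1}{\alpha},\qquad b=\frac{\beta}{\beta-1},\qquad
\sigma=\frac1a-\frac1b=\frac1{\alpha-1}+\frac1\beta,
\]
and
\begin{equation}\label{eq:rho}
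\rho=\frac1a\Big(b-\sqrt{(b-a)(b+\kappa)}\Big)_+^2 .
\end{equation}
Since $b^2-(b-a)(b+\kappa)=ab(1-\kappa\sigma)$, we have $\rho>0$ exactly when $\kappa\sigma<1$. For fixed $\kappa$, $\rho\to1$ as $\alpha,\beta\to\infty$.

\begin{theorem}\label{thm:transfer}
Let $\pi$ satisfy an LSI with constant $C$ on $\R^d$, and let $\nu\propto e^{-W}$, where $W$ is $L$-semiconvex and $L\ge0$. Put $\kappa=LC$ and suppose that
\[
R:=\Ren_\alpha(\nu\|\pi)+\Ren_\beta(\pi\|\nu)<\infty .
\]
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\sigma<1$, then $\CL(\nu)\le\Gamma e^{\Gamma R}\,C$, where $\Gamma$ depends only on $\alpha,\beta,\kappa$.
\item If $\kappa\sigma<1$ and $\eta>0$, there is $\epsilon>0$, depending only on $\eta,\alpha,\beta,\kappa$, such that $R<\epsilon$ implies $\CL(\nu)\le(1+\eta)\,C/\rho$.
\item If $\alpha,\beta\ge9(1+\kappa)$, then $\CL(\nu)\le c_0\,e^{4R}\,C$, where $c_0\ge1$ is universal.
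\end{enumerate}
\end{theorem}

We begin with two reductions. Dilating space changes neither $R$ nor $\kappa$, so we may take $C=1$ and $L=\kappa$. Next, every convex function on $\R^d$ is a uniform limit of smooth convex functions \cite{Aza}. Hence $W$ is a uniform limit of smooth $\kappa$-semiconvex functions. Along such a sequence $R$ converges, and so does the LSI constant, by the Holley--Stroock principle. We may therefore assume that $W$ is smooth. These reductions remain in force until the theorem is proved.

The first step gives an LSI with a defect. We pass from $\nu$ to $\pi$, lower the entropy by a short move in Wasserstein space, and pass back. The two changes of measure cost a factor $b/a$, and the threshold appears when this cost is compared with the entropy gained.

\begin{lemma}\label{lem:defective}
Let $K>\kappa$, and suppose that $\vartheta:=\frac{bK}{a(K+b)}<1$. Then $\nu$ satisfies $\mathrm{LS}(A,D)$ with
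\[
A=\frac1{(K-\kappa)(1-\vartheta)},\qquad D=\frac R{1-\vartheta}.
\]
\end{lemma}

\begin{proof}
Since $R<\infty$, the measure $\pi$ is absolutely continuous. It is sub-Gaussian by its LSI, and $\KL(\nu\|\pi)<\infty$, so $\nu$ has a finite second moment.

Let $\int u^2d\nu=1$, and put $\mu=u^2\nu$ and $H=\KL(\mu\|\nu)=\Ent_\nu(u^2)$. For any $\mu'$ with a finite second moment, (F1) and Young's inequality give
\[
H\le\frac{2\E_\nu(u)}{K-\kappa}+\KL(\mu'\|\nu)+\frac K2\mathsf W_2^2(\mu,\mu').
\]
By \eqref{eq:change-kl} with the two measures exchanged, the last two terms sum to at most
\[
b\Big[\KL(\mu'\|\pi)+\frac K{2b}\mathsf W_2^2(\mu,\mu')\Big]+\Ren_\beta(\pi\|\nu).
\]
Minimize over $\mu'$ using Lemma~\ref{lem:envelope} with $t=b/K$, and then apply \eqref{eq:change-kl} again:
\begin{align*}
H&\le\frac{2\E_\nu(u)}{K-\kappa}+a\vartheta\,\KL(\mu\|\pi)+\Ren_\beta(\pi\|\nu)\\
&\le\frac{2\E_\nu(u)}{K-\kappa}+\vartheta H+a\vartheta\,\Ren_\alpha(\nu\|\pi)+\Ren_\beta(\pi\|\nu).
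\end{align*}
Here $H<\infty$ and $a\vartheta<1$, so rearranging proves the lemma.
\end{proof}

It remains to remove the defect. At orders comparable to $1+\kappa$, the defect has size $(1+\kappa)R$. In the next bound it is always divided by one of the orders, which is why part (iii) has no dependence on $\kappa$.

\begin{lemma}\label{lem:tighten}
Suppose that $\nu$ satisfies $\mathrm{LS}(A,D)$. Put $t=A/(\beta-1)$ and $S=2D+1$. Then
\[
\CL(\nu)\le c\Big[A+tS+\exp\Big(R+2\kappa t+\frac D\beta+\frac{S+1}{\alpha-1}\Big)\Big].
\]
\end{lemma}

For part (ii) we also need to remove a small defect with almost no loss.

\begin{lemma}\label{lem:small}
For each $\eta\in(0,1)$ there is $D_\eta>0$ such that every absolutely continuous probability measure $m$ satisfying $\mathrm{LS}(A,D_\eta)$ has $\CL(m)\le(1+\eta)^2A$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:tighten} and~\ref{app:small}.

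\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Suppose that $\kappa\sigma<1$. Set $z=b\sqrt{(b+\kappa)/(b-a)}$ and $K=z-b$. Then $K>\kappa$, and
\[
(K-\kappa)(1-\vartheta)=\frac1a\big(z-(b+\kappa)\big)\Big(\frac{b^2}z-(b-a)\Big)=\rho>0 .
\]
In particular $\vartheta<1$, and Lemma~\ref{lem:defective} gives $\mathrm{LS}(1/\rho,R/(1-\vartheta))$. Now (i) follows from Lemma~\ref{lem:tighten}, and (ii) follows from Lemma~\ref{lem:small}.

For (iii), write $\bar\kappa=1+\kappa$. By monotonicity in the order, we may assume that $\alpha=\beta=9\bar\kappa$. Then $\alpha-1\ge8\bar\kappa$, $a\ge8/9$ and $\sigma\le1/(4\bar\kappa)$. With $K=2\bar\kappa$,
\[
\frac1\vartheta=1+a\Big(\frac1K-\sigma\Big)\ge1+\frac2{9\bar\kappa},
\qquad\text{so}\qquad\frac1{1-\vartheta}\le6\bar\kappa .
\]
Thus $\nu$ satisfies $\mathrm{LS}(6,6\bar\kappa R)$. In Lemma~\ref{lem:tighten} we then have $t\le3/(4\bar\kappa)$ and $tS\le9R+1$, and the exponent is at most $4R+2$. This proves (iii).
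\end{proof}

\subsection{Example: Perturbations of a Gaussian}

We now show that neither the condition $\kappa\sigma<1$ nor the constant $\rho$ can be improved. Let $\gamma$ be the standard Gaussian measure on $\R$, for which $\CL(\gamma)=1$.

\begin{theorem}\label{thm:example}
Let $\alpha,\beta>1$, $\kappa\ge0$ and $\epsilon>0$. There is a smooth $W:\R\to\R$ with $W''\ge-\kappa$ such that $\nu\propto e^{-W}$ satisfies
\[
\Ren_\alpha(\nu\|\gamma)+\Ren_\beta(\gamma\|\nu)\le\epsilon,
\qquad\CL(\nu)\ge1/\rho .
\]
In particular, $\nu$ satisfies no LSI if $\kappa\sigma\ge1$. If $\kappa\sigma>1$, we can also arrange that $C_{\mathrm P}(\nu)=\infty$.
\end{theorem}

We use an elementary barrier estimate, here and in Section~\ref{sec:moreau}. If $\nu\propto e^{-W}$ on $\R$ and $W'\le-s$ on an interval of length $2l$ to the right of the median, then
\begin{equation}\label{eq:barrier}
C_{\mathrm P}(\nu)\ge\tfrac12\,l^2e^{sl}.
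\end{equation}
Indeed, let $u$ rise linearly from $0$ to $1$ on the left half $I$ of the interval and be constant on either side. Then $\E_\nu(u)=\nu(I)/l^2$, while $\operatorname{Var}_\nu(u)\ge\nu(u=0)\,\nu(u=1)\ge\frac12e^{sl}\nu(I)$.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Step 1: one profile.} Given $\delta>0$, we construct a smooth $w$ and a point $y_0>0$ such that $w''\ge-\kappa$, the function $w(y)-y^2/2$ has compact support in $(0,\infty)$, and
\begin{equation}\label{eq:profile}
\frac a2y^2<w(y)<\frac b2y^2\quad(y>0),
\qquad\frac{w'(y_0)^2}{2w(y_0)}<\rho+\delta .
\end{equation}
If $\kappa\sigma>1$, we will also have $w'(y_0)<0$.

Take $a'\in(a,1)$ and $b'\in(1,b)$, and put
\[
p(y)=\frac{b'}2y^2-\frac{b'+\kappa}2(y-1)^2,\qquad
\omega=\sqrt{\frac{b'-a'}{b'+\kappa}}<1,\qquad y_\pm=\frac1{1\mp\omega}.
\]
Then $p''=-\kappa$ and $p(y)\le b'y^2/2$. Moreover, $p(y)\ge a'y^2/2$ exactly on $[y_-,y_+]$. We have
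\[
p'(1)=b'>0,\qquad p(y_+)=\frac{a'}2y_+^2,\qquad p'(y_+)=\Delta y_+,
\]
where $\Delta=b'-\sqrt{(b'-a')(b'+\kappa)}$. If $\Delta\le0$, then $p'$ vanishes somewhere in $(1,y_+]$. In every case,
\[
\inf_{1<y<y_+}\frac{p'(y)^2}{2p(y)}\le\frac{\Delta_+^2}{a'} .
\]
The right side tends to $\rho$ as $(a',b')\to(a,b)$. Fix $a',b'$ and $y_0\in(1,y_+)$ so that the ratio at $y_0$ is less than $\rho+\delta$. If $\kappa\sigma>1$, we can make $\Delta<0$ and take $y_0$ just to the right of the zero of $p'$.

Choose a smooth $\chi:\R\to[a',1]$ that equals $a'$ on $[\log y_-,\log y_+]$, equals $1$ outside a compact set, and satisfies $|\chi'|,|\chi''|\le a'/2$. Let $\ell(y)=\chi(\log y)\,y^2/2$ for $y>0$, and $\ell(y)=y^2/2$ otherwise. This function is convex, because $\ell''(y)=(\chi+\frac32\chi'+\frac12\chi'')(\log y)\ge0$ for $y>0$.

The function $w=\max(p,\ell)$ is $\kappa$-semiconvex. It equals $p$ on $[y_-,y_+]$ and $\ell$ elsewhere, so it has all the required properties except smoothness. Convolving $w-y^2/2$ with a sufficiently narrow mollifier gives smoothness and preserves the other properties.

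\emph{Step 2: placing profiles in the tail.} Let $(w_n,y_n)$ be given by Step~1 with $\delta=1/n$. Let $I_n\subset(0,\infty)$ be a compact interval whose interior contains $y_n$ and the support of $w_n-y^2/2$. Choose $r_n$ successively so large that the intervals $r_nI_n$ are disjoint and escape to infinity. Define
\[
W(x)=r_n^2\,w_n(x/r_n)\quad\text{on }r_nI_n,\qquad W(x)=x^2/2\quad\text{elsewhere}.
\]
Then $W$ is smooth and $W''\ge-\kappa$.

The three functions
\[
e^{-W},\qquad e^{-\alpha W+(\alpha-1)x^2/2},\qquad e^{(\beta-1)W-\beta x^2/2}
\]
equal $e^{-x^2/2}$ outside these intervals. By \eqref{eq:profile} and compactness, all four functions are at most $e^{-c_nr_n^2}$ on $r_nI_n$, where $c_n>0$ does not depend on $r_n$. Their integrals therefore differ by at most $\sum_nr_n|I_n|e^{-c_nr_n^2}$. Taking each $r_n$ large makes this sum as small as we wish. This gives the divergence bound, and also $Z:=\int e^{-W}dx\in[1,3]$.

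\emph{Step 3: testing the inequalities.} Fix $\zeta\in C_c^\infty(\R)$ with $\int\zeta^2dx=1$, and let
\[
u_n(x)=\sqrt Z\,\zeta(x-r_ny_n)\,e^{W(x)/2}.
\]
Then $\int u_n^2d\nu=1$. For fixed $n$, as $r_n\to\infty$,
\[
\Ent_\nu(u_n^2)=r_n^2w_n(y_n)+O(r_n),\qquad
\E_\nu(u_n)=\tfrac14r_n^2w_n'(y_n)^2+O(r_n).
\]
These estimates are uniform in the other scales, which enter only through $Z\in[1,3]$. By \eqref{eq:profile}, we can choose each $r_n$ so large that $\CL(\nu)\ge(\rho+2/n)^{-1}$. Hence $\CL(\nu)\ge1/\rho$.

Finally, if $w_n'(y_n)<0$, then \eqref{eq:barrier} applies near $r_ny_n$ with $s$ and $l$ proportional to $r_n$. Enlarging $r_n$ gives $C_{\mathrm P}(\nu)\ge n$.
\end{proof}

\begin{remark}[The worst-case constant]
Fix $\alpha,\beta,\kappa$. Let $\mathcal C(r)$ be the supremum of $\CL(\nu)/C$ over all dimensions and all pairs in Theorem~\ref{thm:transfer} with $R\le r$. The two theorems show that $\mathcal C(r)$ is finite for a given $r>0$ if and only if $\kappa\sigma<1$, and that
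\[
\lim_{r\downarrow0}\mathcal C(r)=\frac1\rho .
\]
When $\alpha=\beta$, the condition reads $\alpha>\kappa+\frac12+\sqrt{\kappa^2+\frac14}$. Taking $\beta$ close to $1$ shows that a bound on $\Ren_\alpha(\nu\|\pi)$ alone cannot transfer the LSI when $\kappa>(\alpha-1)/\alpha$.
\end{remark}

\section{Application to successive Moreau envelopes}\label{sec:moreau}

Let $V_\lambda=f+g_\lambda$, where $\nabla f$ is $L$-Lipschitz and $g:\R^d\to\R$ is convex. Assume that $e^{-V_\lambda}$ is integrable for $\lambda\le\lambda_{\max}$. Every $V_\lambda$ is $L$-semiconvex, including $V_0$.

In \cite{XZZ}, condition \eqref{eq:stability} is imposed for positive parameters. The densities of $\pi_\theta$ converge pointwise to that of $\pi$ as $\theta\downarrow0$. Fatou's lemma therefore extends the condition to the value $0$ in either argument, as in \cite[Lemma~4.3]{XZZ}.

\subsection{Log-Sobolev constants of the $\pi_\lambda$}

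\begin{corollary}\label{cor:path}
Suppose that \eqref{eq:stability} holds on $[0,\lambda_{\max}]$ and that $\pi$ satisfies an LSI with constant $C$. Put $\bar\kappa=1+LC$. Then
\begin{equation}\label{eq:path}
\CL(\pi_\lambda)\le c_0\,C\exp\big(72\,\bar\kappa\,\CR\lambda^2\big)
\qquad\text{for }\lambda\le\min\Big\{\lambda_{\max},\frac\tau{9\bar\kappa}\Big\}.
\end{equation}
Moreover, $\CL(\pi_\lambda)\to\CL(\pi)$ as $\lambda\downarrow0$.
\end{corollary}

\begin{proof}
Take $\nu=\pi_\lambda$ and $\alpha=\beta=9\bar\kappa$. Then $R\le18\bar\kappa\CR\lambda^2$, and Theorem~\ref{thm:transfer}(iii) gives \eqref{eq:path}.

At any fixed order, both divergences between $\pi_\lambda$ and $\pi$ tend to zero with $\lambda$. Applying Theorem~\ref{thm:transfer}(ii) and then letting $\alpha=\beta\to\infty$ gives $\limsup_{\lambda\downarrow0}\CL(\pi_\lambda)\le\CL(\pi)$. Conversely, suppose that $\CL(\pi_{\lambda_j})\le C'$ along a sequence $\lambda_j\downarrow0$. The same argument with the measures exchanged gives $\CL(\pi)\le C'$.
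\end{proof}

The proof applies to any path of $L$-semiconvex potentials satisfying \eqref{eq:stability}. It does not require $V_\lambda-V_0$ to be bounded.

\subsection{Convergence under an LSI for the final target}

Algorithm~1 of \cite{XZZ} runs LMC at a parameter $\lambda_1$ from an initial law $\hat\mu_0$, and then decreases the parameter at every step. Its guarantee \cite[Theorem~4.4]{XZZ} is as follows. Suppose that $L\ge1$, that \eqref{eq:stability} holds, and that all $\pi_\lambda$ with $0<\lambda\le\lambda_{\max}$ satisfy an LSI with constant $\bar C\ge1$. For $\epsilon\in(0,1)$, the algorithm outputs a law $\mu$ with $\Ren_{4/3}(\mu\|\pi)\le\epsilon$ after
\[
O\Big(\frac{d\bar C^2\CR}{\epsilon^2}
+\frac{d\bar C^2}{\epsilon}\big(L+\sqrt{\CR/d}+\tau^{-1}+\lambda_{\max}^{-1}\big)^2\,\mathcal L_\epsilon\Big)
\]
updates, where $\mathcal L_\epsilon=\log(e+\Ren_2(\hat\mu_0\|\pi_{\lambda_1})/\epsilon)$.

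\begin{corollary}\label{cor:algorithm}
Assume only \eqref{eq:stability} and an LSI for $\pi$ with constant $C$, where $C,L\ge1$. Put $\bar\kappa=1+LC$ and
\[
\lambda_*=\min\Big\{\lambda_{\max},\ \frac{\tau}{9\bar\kappa},\ \frac1{\sqrt{72\,\bar\kappa\,\CR}}\Big\}.
\]
Run the algorithm with $\bar C=ec_0C$ and with $\lambda_*$ in place of $\lambda_{\max}$. Then $\Ren_{4/3}(\mu\|\pi)\le\epsilon$ after
\[
O\Big(\frac{dC^2\CR}{\epsilon^2}+\frac{dC^2}{\epsilon}\big(L+\lambda_*^{-1}\big)^2\,\mathcal L_\epsilon\Big)
\]
updates.
\end{corollary}

\begin{proof}
By \eqref{eq:path}, $\CL(\pi_\lambda)\le ec_0C$ on $[0,\lambda_*]$. Apply the quoted theorem, noting that $\tau^{-1}$ and $\sqrt{\CR/d}$ are at most $\lambda_*^{-1}$.
\end{proof}

Up to a universal factor, dropping the uniform LSI hypothesis thus affects only the cost of the first phase.

\subsection{Limits of the window: an example with a Gaussian target}

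We next show that a restriction of order $\tau/\bar\kappa$ is needed. Beyond it, both the functional inequality and the tracking conclusion can fail.

\begin{theorem}\label{thm:moreau}
Fix $q>1$ and $\CR>0$. Put $M=64q/(q-1)$, let $L\ge M^2$, and set
\[
\lambda_{\max}=\frac{M-1}{M^3},\qquad\tau=\frac1{2M^3},\qquad
\lambda_-=\frac8{ML}=\frac{16M^2\tau}{L}.
\]
There are $f,g:\R\to\R$ with $L$-Lipschitz derivatives, with $g$ convex, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item The target $\pi$ is standard Gaussian, and \eqref{eq:stability} holds on $[0,\lambda_{\max}]$.
\item $C_{\mathrm P}(\pi_\lambda)=\infty$ for every $\lambda\in[\lambda_-,\lambda_{\max}]$.
\item Start from $X_0\sim\pi_{\lambda_{\max}}$ and use any deterministic measurable schedule with values in $[\lambda_-,\lambda_{\max}]$. Let $\mu$ be the law of \eqref{eq:diffusion} at a finite time, or the law of \eqref{eq:lmc} after finitely many steps with $h_k\le1/(L+1)$. Then
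\[
\Ren_q(\mu\|\pi_\theta)=\infty\qquad\text{for every }\theta\in[0,\lambda_{\max}/2].
\]
\end{enumerate}
\end{theorem}

Since $\lambda_-<\lambda_{\max}/2$, part (iii) covers a process that starts exactly at equilibrium and halves its smoothing parameter arbitrarily slowly. It ends at infinite divergence from its current target. For fixed $q$, the parameter $\lambda_-$ is within a constant factor of $\tau/(9\bar\kappa)$, uniformly in $L$.

\begin{proof}
Let $r$ be large and put $r_n=5^{n-1}r$. Define $g(0)=0$ and
\begin{equation}\label{eq:ramps}
g'(x)=\sup_{n\ge1}\big[Mr_n-L(r_n-x)_+\big]_+,\qquad f(x)=\frac{x^2}2-g(x).
\end{equation}
The $n$th term is nondecreasing and $L$-Lipschitz. It is at most $Mx_+$, and it vanishes for $x\le r_n/2$. Hence $g$ is convex, $g'$ and $f'$ are $L$-Lipschitz, and $g'(r_n)=Mr_n$. By construction, $\pi=\gamma$.

\emph{Proof of (i).} By \eqref{eq:prox}, $0\le g_\lambda'\le g'$. Put $\phi=(g')^2/2$, so that $\phi(x)\le\frac12M^2x^2\,\mathbf 1_{x\ge r/2}$. Integrating $\partial_\lambda g_\lambda$ gives
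\begin{equation}\label{eq:sandwich}
|V_\lambda-V_\theta|\le|\lambda-\theta|\,\phi,\qquad
(1-\lambda M^2)\frac{x^2}2\le V_\lambda(x)\le\frac{x^2}2 .
\end{equation}
In particular, for $\theta\le\lambda_{\max}$ the density of $\pi_\theta$ is at most $e^{-x^2/(2M)}$.

Under the first bound in \eqref{eq:sandwich}, \cite[Theorem~3.6]{XZZ} states that, for $\alpha\ge2$ and $\alpha|\lambda-\theta|\le\tau$,
\[
\Ren_\alpha(\pi_\lambda\|\pi_\theta)\le2\alpha(\lambda-\theta)^2\,
e^{\tau\int\phi\,d\pi_\theta}\int\phi^2e^{\tau\phi}\,d\pi_\theta .
\]
Here $\tau\phi\le x^2/(4M)$. Both integrals therefore tend to zero as $r\to\infty$, uniformly in $\theta$ and $L$. Choosing $r$ large proves (i).

\emph{Proof of (ii).} Let $J_n=[r_n(1-\frac M{2L}),\,r_n]$. We claim that
\begin{equation}\label{eq:outward}
V_\lambda'(x)\le-r_n\qquad\text{for }x\in J_n\text{ and }\lambda\ge\lambda_- .
\end{equation}
Fix $x\in J_n$. On $[x-2r_n/L,\,x]$, the $n$th term in \eqref{eq:ramps} is at least
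\[
Mr_n/2-2r_n\ge Mr_n/4 .
\]
Earlier terms are at most $Mr_n/5$, and later terms vanish there. Consequently,
\[
g'(x-2r_n/L)=g'(x)-2r_n\ge Mr_n/4 .
\]
Let $y$ be as in \eqref{eq:prox}, and suppose that $g'(y)>g'(x)-2r_n$. Then $x-y=\lambda g'(y)\ge\lambda_-Mr_n/4=2r_n/L$. Monotonicity of $g'$ gives $g'(y)\le g'(x)-2r_n$, a contradiction. Hence
\[
V_\lambda'(x)=x-g'(x)+g'(y)\le r_n-2r_n,
\]
which is \eqref{eq:outward}. Applying \eqref{eq:barrier} with $s=r_n$ and $l=Mr_n/(4L)$, and letting $n\to\infty$, proves (ii).

\emph{Proof of (iii).} We first bound the initial mass to the right of $J_n$. For $\lambda=\lambda_{\max}$, use $r_n$ as a competitor in the definition of $g_\lambda$. Convexity of $g$ then gives
\[
V_\lambda(x)\le\frac{x^2}2-Mr_n(x-r_n)+\frac{(x-r_n)^2}{2\lambda}.
\]
At $x=r_n(1+\lambda M)$, the right side equals
\[
\frac{r_n^2}2\big[(1+\lambda M)^2-\lambda M^2\big]
\le\frac{r_n^2}2\Big[\Big(1+\frac1M\Big)^2-1+\frac1M\Big]\le\frac{2r_n^2}M .
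\]
It changes by $O(r_n)$ over the next unit interval. Therefore
\begin{equation}\label{eq:initial-mass}
\pi_{\lambda_{\max}}([r_n,\infty))\ge\exp\big(-2r_n^2/M-O(r_n)\big).
\end{equation}

This mass is unlikely to cross $J_n$. For the diffusion, the drift on $J_n$ is positive by \eqref{eq:outward}. A crossing from right to left by time $T$ thus requires $2\sqrt2\sup_{t\le T}|B_t|\ge|J_n|$.

For LMC, we have $V_\lambda''\le1+L$ almost everywhere. Each map $x\mapsto x-h_kV_{\lambda_k}'(x)$ is therefore nondecreasing, and by \eqref{eq:outward} it is at least $x$ on $J_n$. Suppose that $X_0\ge r_n$ and $\sum_{j\le N}\sqrt{2h_j}|\xi_j|\le|J_n|$. Induction gives
\[
X_k\ge r_n-\sum_{j\le k}\sqrt{2h_j}\,|\xi_j|\qquad(k\le N).
\]

In both cases the exceptional event is independent of $X_0$. Its probability tends to zero, since $|J_n|\to\infty$. With $E_n=[r_n/2,\infty)$, we conclude that $\mu(E_n)\ge\frac12\pi_{\lambda_{\max}}([r_n,\infty))$ for large $n$.

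For $\theta\le\lambda_{\max}/2$, \eqref{eq:sandwich} gives $V_\theta(x)\ge x^2/4$ and hence $\pi_\theta(E_n)\le e^{-r_n^2/16}$. By \eqref{eq:change-set} and \eqref{eq:initial-mass},
\[
\Ren_q(\mu\|\pi_\theta)\ge\frac q{q-1}\log\mu(E_n)-\log\pi_\theta(E_n)
\ge\frac{r_n^2}{32}-O(r_n).
\]
Letting $n\to\infty$ proves (iii).
\end{proof}

\begin{remark}[The restriction involving $\CR$]\label{rem:one-ramp}
Take $q=2$ and keep only the first term in \eqref{eq:ramps}. Then $g$ is $Mr$-Lipschitz, so
\[
\Ren_\infty(\pi_\lambda\|\pi_\theta)\le\operatorname{osc}(V_\lambda-V_\theta)\le\tfrac12M^2r^2|\lambda-\theta| .
\]
Use this bound when $\alpha|\lambda-\theta|>1/(2M^3)$, and the proof of (i) otherwise. For large $r$, condition \eqref{eq:stability} then holds with $\tau=\infty$ and $\CR=M^5r^2$. The bound \eqref{eq:outward} still holds on $J_1$, so for large $r$, \eqref{eq:barrier} gives
\[
\log\CL(\pi_{\lambda_-})\ge\frac{Mr^2}{4L}=\frac{L\,\CR\,\lambda_-^2}{256M^2}.
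\]
Thus the exponent in \eqref{eq:path} has the right order. In particular, the exponential dependence on $R$ in Theorem~\ref{thm:transfer}(iii) is necessary.
\end{remark}

\begin{remark}[Two-sided smoothness]
Theorem~\ref{thm:example} imposes no upper bound on $W''$. Requiring $|W''|=O(\kappa)$ lowers the necessary order by at most a constant factor. Indeed, take $q=2$ and $L\ge32M^2$ in Theorem~\ref{thm:moreau}. Then $V_{\lambda_-}'$ is $(L+1)$-Lipschitz and $C_{\mathrm P}(\pi_{\lambda_-})=\infty$. Yet both divergences between $\pi_{\lambda_-}$ and $\gamma$ of order $\tau/\lambda_-=L/(16M^2)$ can be made arbitrarily small.
\end{remark}

\section{Conclusion}

Under a lower Hessian bound, two-sided R\'enyi closeness transfers an LSI exactly when $LC(\frac1{\alpha-1}+\frac1\beta)<1$, and \eqref{eq:rho} gives the exact loss for small divergences. For successive Moreau envelopes, an LSI for the final target therefore suffices on an explicit window, while tracking can fail at every speed outside it. Our Moreau examples establish sharpness with $C=1$ and smoothing parameters of order $1/L$. We have not determined whether the special structure of Moreau paths allows a wider window in other regimes, such as $\tau\ll C$.

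\appendix

\section{Technical appendices}

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}

We may assume that $\bar H:=\KL(\mu\|\pi)/(1+t)$ is finite. For bounded continuous $\varphi$, let $\varphi_t$ be its Moreau envelope. Under $\CL(\pi)\le1$, \cite[Theorem~2.1]{BGL01} states that
\[
\frac1{1+t}\log\int e^{(1+t)\varphi_t}\,d\pi\le\log\int e^\varphi\,d\pi .
\]
For $\mu'$ with $\KL(\mu'\|\pi)<\infty$, define
\[
\Psi(\mu',\varphi)=\KL(\mu'\|\pi)+\int\varphi_t\,d\mu-\int\varphi\,d\mu' .
\]
The Gibbs variational formula, the Donsker--Varadhan inequality and the preceding bound give
\[
\inf_{\mu'}\Psi(\mu',\varphi)=\int\varphi_t\,d\mu-\log\int e^\varphi\,d\pi\le\bar H .
\]

The function $\Psi$ is convex and weakly lower semicontinuous in $\mu'$. It is concave in $\varphi$ and continuous for the uniform norm. Fix $\delta>0$. Sion's minimax theorem, applied on the convex hull of finitely many functions $\varphi$, shows that the sets $\{\mu':\Psi(\mu',\varphi)\le\bar H+\delta\}$ have the finite intersection property. They are closed subsets of sublevel sets of relative entropy, so they are weakly compact. Hence some $\mu'$ lies in all of them. For this $\mu'$, Kantorovich duality gives
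\[
\KL(\mu'\|\pi)+\frac{\mathsf W_2^2(\mu,\mu')}{2t}=\sup_\varphi\Psi(\mu',\varphi)\le\bar H+\delta .
\]
Letting $\delta\downarrow0$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tighten}}\label{app:tighten}

We verify the criterion (F3). The function $\Theta$ is increasing and concave. For any probability measure $m$, the variational formula for entropy gives
\begin{equation}\label{eq:variational}
\Ent_m(w^2)\ge\int w^2\varphi\,dm\qquad\text{whenever }\int e^\varphi dm\le1 .
\end{equation}
Let $w$ be $m$-admissible, with $p=m(w=1)>0$. Take $\varphi=\log(1+\frac1{2p})$ on $\{w=1\}$, $\varphi=0$ on $\{0<w<1\}$, and $\varphi=-\infty$ elsewhere. This yields
\begin{equation}\label{eq:theta-ent}
\Theta(m(w=1))\le\Ent_m(w^2),
\end{equation}
which is also true when $p=0$. Below we write $R_+=\Ren_\alpha(\nu\|\pi)$ and $R_-=\Ren_\beta(\pi\|\nu)$.

\emph{Step 1: comparison of energies.} We have $t=A(b-1)\ge\frac A2\log(2b-1)$, and $b$ is the exponent conjugate to $\beta$. H\"older's inequality and (F2) give
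\begin{equation}\label{eq:energy}
\E_\pi(P_tu)\le e^{R_-}\,e^{2\kappa t}\,\big\|P_t\|\nabla u\|\big\|_{L^{2b}(\nu)}^2\le\Lambda\,\E_\nu(u),
\qquad\Lambda:=e^{R_-+2\kappa t+D/\beta}.
\end{equation}

\emph{Step 2: sets of mass at least $e^{-S}$.} Put
\[
\delta=\frac12\exp\Big(-R_+-\frac{S+1}{\alpha-1}\Big),\qquad B=32\max\{tS,\ \Lambda/\delta\}.
\]
Let $u$ be $\nu$-admissible, with $p=\nu(u=1)\ge e^{-S}$. We claim that $\Theta(p)\le B\,\E_\nu(u)$.

Since $p\le\frac12$, we have $\Theta(p)\le p\log(1/p)\le pS$. This proves the claim if $t\,\E_\nu(u)\ge p/32$.

Otherwise, let $v=P_tu$. By (F2) and Markov's inequality, $\nu(|u-v|\ge\frac14)\le p/2$. Both $\{v\ge\frac34\}$ and $\{v\le\frac14\}$ therefore have $\nu$-measure at least $p/2$. By \eqref{eq:change-set}, both have $\pi$-measure at least $\delta p$. The two functions
\[
\min\{1,(4v-2)_+\}\qquad\text{and}\qquad\min\{1,(2-4v)_+\}
\]
are positive on disjoint sets, so one of them is $\pi$-admissible. Call it $w$. Concavity of $\Theta$, \eqref{eq:theta-ent}, the LSI for $\pi$ and \eqref{eq:energy} give
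\[
\delta\,\Theta(p)\le\Theta(\delta p)\le\Ent_\pi(w^2)\le2\E_\pi(w)\le32\,\E_\pi(v)\le32\Lambda\,\E_\nu(u).
\]
This proves the claim.

\emph{Step 3: all sets.} Let $u$ be any $\nu$-admissible function. Put $p=\nu(u=1)$ and $p'=\nu(u\ge\frac12)$. If $p'\ge e^{-S}$, apply Step~2 to $\min(2u,1)$ to obtain
\[
\Theta(p)\le\Theta(p')\le4B\,\E_\nu(u).
\]
If $p'<e^{-S}$, let $w=(2u-1)_+$. In \eqref{eq:variational}, take $\varphi=S$ on $\{w>0\}$ and $\varphi=-\infty$ elsewhere. This gives $\Ent_\nu(w^2)\ge S\int w^2d\nu\ge2D\int w^2d\nu$. The defect in $\mathrm{LS}(A,D)$ can now be absorbed, and \eqref{eq:theta-ent} yields
\[
\Theta(p)\le\Ent_\nu(w^2)\le4A\,\E_\nu(w)\le16A\,\E_\nu(u).
\]
By (F3), $\CL(\nu)\le c(A+B)$, which is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}

Suppose that $m$ satisfies $\mathrm{LS}(A,D)$. By homogeneity, it suffices to consider test functions $s+v$ with $s\ge0$, $\int v\,dm=0$ and $\int v^2dm=1$. Fix $v$, and put
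\[
\psi(s)=\Ent_m\big((s+v)^2\big),\qquad Q=2A\,\E_m(v).
\]
The hypothesis gives $\psi(s)\le Q+D(1+s^2)$. We must remove the growth in $s$.

Define the continuous function
\[
G(y)=\frac{(1+y)^2\log\big((1+y)^2\big)-2y}{y^2},\qquad G(0)=3 .
\]
Since $v$ is centered, for $s>0$ we have
\begin{equation}\label{eq:psi}
\psi(s)=\int v^2\,G(v/s)\,dm-(s^2+1)\log(1+s^{-2}).
\end{equation}
The subtracted term lies between $1$ and $1+s^{-2}$. Since $v$ is bounded, $\psi(s)\to2$ as $s\to\infty$.

The function $G(y)-\log(1+y^2)$ is bounded on $\R$. Hence there is a universal $c_1$ such that $G(y)\le G(y')+c_1$ whenever $|y|\le|y'|$. For $N>1$, let $\omega_N$ be the oscillation of $G$ on $[-1/N,1/N]$. Splitting the integral in \eqref{eq:psi} at $|v|=N$ gives, for $s\ge N^2$,
\[
\psi(s)\le\psi(N^2)+N^{-4}+\omega_N+c_1\int_{|v|>N}v^2\,dm .
\]
Moreover, $\int v^2\log_+(v^2)\,dm\le\psi(0)+1\le Q+D+1$. The last integral is therefore at most $(Q+D+1)/(2\log N)$. Using the hypothesis directly when $s\le N^2$, we obtain
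\[
\sup_{s\ge0}\psi(s)\le Q+D(1+N^4)+N^{-4}+\omega_N+c_1\frac{Q+D+1}{2\log N}.
\]

Choose $N$ large and then $D=D_\eta$ small, both depending only on $\eta$, so that the right side is at most $(1+\eta)Q+\eta$. Letting $s\to\infty$ shows that $(1+\eta)Q\ge2-\eta\ge1$. Consequently,
\[
\sup_{s\ge0}\psi(s)\le(1+\eta)Q+\eta(1+\eta)Q=(1+\eta)^2Q ,
\]
which is the LSI with constant $(1+\eta)^2A$. \qed

\end{document}
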